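# A short proof of the avalanche assembly law for recurrent excitatory networks with arbitrary connection topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike avalanches briefly join neurons into assemblies, and the wiring of a network decides which assemblies are likely. Schünemann, Ernst and Kesseböhmer made this dependence exact for finite networks of non-leaky integrate-and-fire units with non-negative weights and independent, identically distributed drive, assuming that one external pulse plus all recurrent input stays below threshold. Under the uniform measure on the inhabited region, the probability of an assembly, given its starting unit, is a product of two determinants divided by a third. For unit thresholds and irrational pulse size, this measure is uniquely ergodic relative to the drive for almost all weights on a given graph precisely when the drive can reach every unit. Here we give a short, self-contained proof of both statements. Its main step is a test that recognizes an assembly from the state it leaves behind. The test shows that the states producing a given assembly form a Cartesian product, whose volume follows from one tiling lemma. Ergodicity follows from one covariance and its genericity from one gradient. For arbitrary thresholds, we also obtain the exact condition for generic ergodicity.

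## I. INTRODUCTION

Since Hebb [1], groups of neurons that become active together have been regarded as building blocks of neural computation. Cortical tissue forms such groups spontaneously, in cascades known as neuronal avalanches [2]. To relate these events to connectivity, one needs to know which units take part in an avalanche as well as how many.

The Eurich–Herrmann–Ernst (EHE) model [3] allows this question to be answered exactly. Early work determined avalanche sizes in homogeneous networks [3, 4] and studied the ergodic properties of related transformations [5]. Schünemann, Ernst and Kesseböhmer [6] then treated arbitrary non-negative couplings. Their main result is a closed formula for the distribution of assemblies [6, Theorem F.4], together with the theorems that single out the measure under which it holds [6, Theorems B.4, C.4 and E.5].

The EHE model is an abelian sandpile [7] with continuous heights [8], and sandpile theory offers a second route to such formulas. It passes through the commutativity of topplings, recurrent states, the burning test [7, 9], and a bijection between waves of topplings and spanning forests [10]. Both routes build up considerable structure before the determinants appear.

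Here we prove the main result of [6], including its ergodic part, directly from the inequalities that define the inhabited region. The same inequalities decide whether a proposed set of units is the assembly of an avalanche. This one observation shows that the region is invariant and attracting, and that the states producing a given assembly form a product of smaller regions of the same kind.

Section II introduces the model. Section III states the results and explains the argument, and Section IV relates it to network structure. Section V compares the proof with earlier work and identifies the ideas we borrow. Complete proofs are in the Appendix.

## II. NETWORK MODEL AND DYNAMICS

The network has units $i\in[N]=\{1,\dots,N\}$ with thresholds $U_i$, and its state $u$ lies in $C=\prod_i[0,U_i)$. A spike of unit $j$ lowers $u_j$ by $U_j$ and raises each $u_i$ by $w_{ij}\ge0$. For $I\subseteq[N]$ we write
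$$\delta(I)=\sum_{i\in I}e_i,\qquad r^I=W\delta(I),\qquad I^c=[N]\setminus I,$$
so that $r^I$ is the input delivered by the units in $I$. Inequalities between vectors are componentwise, and a subscript set restricts a vector or matrix to those indices.

At each time step, an independently chosen unit $k$ receives a pulse of size $u_0>0$. Unit $k$ is chosen with probability $p_k$, and $L=\{k:p_k>0\}$. As in [6], we assume throughout that
$$u_0+r_i^{[N]}<U_i\qquad\text{for all }i\in[N].\tag{1}$$
The matrix $\Delta=\operatorname{diag}(U)-W$ then has the inverse
$$M=\sum_{n\ge0}\big(\operatorname{diag}(U)^{-1}W\big)^n\operatorname{diag}(U)^{-1}\ \ge 0.\tag{2}$$
The graph of $W$ has an edge $j\to i$ whenever $w_{ij}>0$. By Eq. (2), $M_{ij}>0$ exactly when a path, possibly empty, leads from $j$ to $i$. The graph is *$p$-reachable* if every unit can be reached from $L$, that is, if $M\delta(L)>0$.

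After the pulse, the map
$$F(x)=x-\Delta\,\delta(\{i:x_i\ge U_i\})$$
is applied to $x=u+u_0e_k$ until all units are below threshold. The resulting state is $T_ku$. The successive sets of firing units form the *avalanche* $\mathbf a(k,u)=(a_1,\dots,a_d)$, and their union is its *assembly* $\mathcal U$. The avalanche is non-empty exactly when $u_k\ge U_k-u_0$, and then $a_1=\{k\}$.

Drive and state evolve together under the skew product
$$T(\mathbf k,u)=(\sigma\mathbf k,\,T_{k_1}u)\qquad\text{on }\Sigma_N\times C.$$
Here $\Sigma_N=[N]^{\mathbb N}$ carries the left shift $\sigma$ and the Bernoulli measure $\mathbb B_p$. We regard $\mathbf a=\mathbf a(k_1,u)$ and $\mathcal U$ as random variables on $\Sigma_N\times C$.

## III. ANALYSIS OF AVALANCHE STATISTICS

### A. The inhabited region is a torus

Call $i\in J$ a *witness* of $J$ for a vector $y$ if $y_i\ge r_i^J$. Call $y$ *allowed on $H$* if every non-empty $J\subseteq H$ has a witness. The motivation is that, once all units of $J$ have fired, the one whose latest spike is oldest has since collected input from all of $J$. For a vector $b$ of upper bounds, put
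$$D_H(b)=\{y\in\mathbb R^H:\ y<b_H,\ y\text{ allowed on }H\},\qquad \mathcal V_H(b)=\det\big((\operatorname{diag}(b)-W)_H\big).$$
For $H=\emptyset$, volume and determinant are both 1. Taking singletons for $J$ shows that allowed vectors are non-negative.

The *inhabited region* is $D=D_{[N]}(U)\subseteq C$, the set written $C\setminus\Lambda$ in [6]. We denote Lebesgue measure by $\lambda$ and its normalized restriction to $D$ by $\lambda_D$, and set $\mathbb P=\mathbb B_p\times\lambda_D$.

**Theorem 1.** *Assume (1).*

(a) *We have $\lambda(D)=\det\Delta$. The map $z(u)=Mu\bmod\mathbb Z^N$ is a Borel isomorphism from $D$ onto the torus $\mathbb T^N$ and takes $\lambda_D$ to Haar measure. Each $T_k$ maps $D$ bijectively onto itself, with*
$$z(T_ku)=z(u)+u_0Me_k.\tag{3}$$
*In particular, $\mathbb P$ is $T$-invariant.*

(b) *If the graph is $p$-reachable, then for $\mathbb B_p$-almost every $\mathbf k$ we have $T_{k_n}\cdots T_{k_1}(C)=D$ for all sufficiently large $n$.*

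If $D$ is given the topology of the torus, as in [6], then Eq. (3) is a topological conjugacy.

### B. Ergodicity fails only at resonances

A *resonance* of $W$ is a vector $m\in\mathbb Z^N\setminus\{0\}$ such that
$$u_0\,m^TMe_\ell\in\mathbb Z\qquad\text{for all }\ell\in L.$$
For a directed graph with edge set $E$, let $\mathcal W(E)$ be the set of coupling matrices that have this graph and satisfy (1). It is an open subset of $\mathbb R^E$, which we equip with Lebesgue measure. Self-loops count as incoming edges.

**Theorem 2.** *Assume (1).*

(a) *If $W$ has no resonance, then $\mathbb P$ is ergodic, and it is the only $T$-invariant probability measure on $\Sigma_N\times C$ with first marginal $\mathbb B_p$. If $W$ has a resonance, both properties fail.*

(b) *Suppose that $E$ is $p$-reachable and that $u_0/U_i$ is irrational for every unit $i$ without incoming edges. Then almost every $W\in\mathcal W(E)$ has no resonance. If either condition fails, every $W\in\mathcal W(E)$ has one.*

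For unit thresholds and irrational $u_0$, the second condition in (b) is automatic, and we recover [6, Theorem C.4]. For other thresholds the hypothesis must concern $u_0/U_i$: a single uncoupled unit with $U_1=2u_0$ is periodic for every $u_0$.

### C. Assembly probabilities are volumes of product sets

For $k\in L$, let $\mathbb P_k$ be $\mathbb P$ conditioned on the event that unit $k$ starts an avalanche.

**Theorem 3.** *Assume (1), and let $k\in L$ and $k\in I\subseteq[N]$. Then*
$$\mathbb P_k(\mathcal U=I)=\frac{\mathcal V_{I\setminus\{k\}}(r^I)\;\mathcal V_{I^c}(U-r^I)}{\mathcal V_{[N]\setminus\{k\}}(U)}.\tag{4}$$
*If $a=(a_1,\dots,a_d)$ is an ordered partition of $I$ into non-empty sets with $a_1=\{k\}$, then*
$$\mathbb P_k(\mathbf a=a)=\frac{\mathcal V_{I^c}(U-r^I)}{\mathcal V_{[N]\setminus\{k\}}(U)}\;\prod_{j=2}^d\ \prod_{i\in a_j}r_i^{a_{j-1}}.\tag{5}$$

These formulas hold for every $W$ satisfying (1), resonant or not. In the absence of resonances, Theorem 2 shows that they describe the only stationary regime.

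The idea behind Eq. (4) is to guess the assembly and check the guess. If the assembly were $I$, the final state would be $y=u+u_0e_k-\Delta\delta(I)$. The guess is correct exactly when $y$ is below threshold outside $I$ and allowed on $I$ (Lemma A.2). It follows that the states in $D$ producing $I$ are described by three conditions on disjoint sets of coordinates:
$$u_k\in[U_k-u_0,U_k),\qquad (u-U+r^I)_{I\setminus\{k\}}\in D_{I\setminus\{k\}}(r^I),\qquad u_{I^c}\in D_{I^c}(U-r^I).\tag{6}$$
Each region $D_H(b)$ occurring here has volume $\mathcal V_H(b)$ (Lemma B.1), and this gives the formula.

## IV. ASSEMBLIES AND NETWORK STRUCTURE

Consider $I=\{1,2,3\}$ and $k=1$ in a network without self-loops. The middle region in Eq. (6) is the rectangle $[0,w_{21}+w_{23})\times[0,w_{31}+w_{32})$ with the corner $[0,w_{23})\times[0,w_{32})$ removed. In that corner, units 2 and 3 each wait for the other and neither fires. The remaining area is
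$$w_{21}w_{31}+w_{21}w_{32}+w_{23}w_{31},$$
which has one term for each spanning tree directed away from unit 1.

The same holds in general. Sum Eq. (5) over all $a$ with union $I$, compare with Eq. (4), and cancel the common positive factor. This gives
$$\mathcal V_{I\setminus\{k\}}(r^I)=\sum_a\ \prod_{j\ge2}\ \prod_{i\in a_j}\ \sum_{l\in a_{j-1}}w_{il}.$$
Expanding the right side assigns each unit a parent in the preceding generation, and so lists every spanning tree of $I$ rooted at $k$ exactly once. The matrix-tree identity [16] is therefore a consequence of the proof.

## V. DISCUSSION

*Relation to the original proof.* In [6], the inhabited region is the image of a parallelepiped under relaxation. Its description by inequalities is then derived from a minimality property of relaxation and a recursive decomposition into boxes. The assembly law is obtained by combining the regions of all individual avalanches, either geometrically or through the matrix-tree theorem. Lemma A.2 removes these steps. We never relax a state with more than one excess pulse, and the proof of Eq. (4) involves no sum over avalanches.

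*Relation to sandpiles.* Allowed states are Dhar's configurations without forbidden subconfigurations [7], and Lemma A.2 is a version of his burning test, applied to the final state on the assembly. Speer [9] studied this test for asymmetric rules. That recurrent states form a fundamental domain whose volume is a determinant is due to Gabrielov [8], who also expressed avalanche statistics through subgraphs. In Lemma B.1, the extremal choice is a form of the potential minimization of Baker and Shokrieh [11], and the use of the largest coefficient follows Guzmán and Klivans [12, Theorem 4.4]. The split into firing and silent parts also underlies the forest representation of waves [10]. We claim none of these ideas as new. The simplification consists in combining them so that commutativity, recurrence and the forest bijection are no longer needed.

*Relation to ergodic theory.* Ergodicity and uniqueness for continuous sandpiles on lattices were studied with Fourier methods in [13, 14]. Our use of characters along the fibers goes back to Furstenberg [15], as does that of [6]. We replace the cohomological equation and the separate uniqueness argument by a covariance that depends on the drive alone. Differentiating with respect to the weights is also taken from [6], but reading the gradient entry by entry avoids the construction of perturbation matrices.

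*Scope.* The results are those of [6], apart from the exact condition in Theorem 2(b). The proof relies on non-negative weights and on condition (1). It does not address inhibition, leak, or repeated firing within an avalanche.

## VI. APPENDIX

Section A proves the assembly test. Sections B, C and D prove Theorems 1, 2 and 3, respectively. Condition (1) is assumed throughout, and no result from the literature on avalanches or sandpiles is used.

### A. A test for the assembly

Fix $u\in C$ and $k\in[N]$, and put $x=u+u_0e_k$. Define
$$A_0=\emptyset,\qquad A_{j+1}=\{i:\ x_i+r_i^{A_j}\ge U_i\}.\tag{7}$$
Since $W\ge0$, these sets increase, and they stabilize at a set $A$.

**Lemma A.1.** *The generations of $\mathbf a(k,u)$ are the non-empty sets $A_j\setminus A_{j-1}$. Its assembly is $A$, and $T_ku=x-\Delta\delta(A)\in C$.*

*Proof.* Consider the vector $x-\Delta\delta(A_j)$. For $i\in A_j$, its $i$-th coordinate is $x_i-U_i+r_i^{A_j}$. This is non-negative by Eq. (7), and smaller than $u_0+r_i^{[N]}<U_i$. For $i\notin A_j$, the coordinate is $x_i+r_i^{A_j}\ge0$, which reaches $U_i$ exactly when $i\in A_{j+1}$. The units that fire next are thus $A_{j+1}\setminus A_j$, and $F^j(x)=x-\Delta\delta(A_j)$ by induction. ∎

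If a set $J$ meets $A$, choose $i\in J$ in the earliest generation that meets $J$. All earlier generations lie in $A\setminus J$, so
$$x_i+r_i^{A\setminus J}\ge U_i.\tag{8}$$

**Lemma A.2 (assembly test).** *Let $I\subseteq[N]$ and $y=x-\Delta\delta(I)$. Then $I=A$ if and only if $y_{I^c}<U_{I^c}$ and $y$ is allowed on $I$.*

*Proof.* Let $I=A$. Then $y=T_ku<U$. For non-empty $J\subseteq A$, the unit in Eq. (8) is a witness, because
$$y_i=x_i-U_i+r_i^{A\setminus J}+r_i^J\ge r_i^J.$$

Conversely, assume the two conditions. The first says that $x_i+r_i^I<U_i$ for $i\notin I$. Hence $A_j\subseteq I$ implies $A_{j+1}\subseteq I$, and so $A\subseteq I$. If $I\setminus A$ were non-empty, it would have a witness $i$, with $x_i-U_i+r_i^I\ge r_i^{I\setminus A}$. This reads $x_i+r_i^A\ge U_i$, which puts $i$ in $A$, a contradiction. ∎

**Corollary A.3.**

(a) *The state $u$ lies in $D$ if and only if it is allowed on $A^c$.*

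(b) *If $u$ is allowed on $H$, then $T_ku$ is allowed on $H\cup A$.*

*Proof.* (a) Every $J$ that meets $A$ has a witness for $u$. Indeed, Eqs. (8) and (1) give
$$u_i\ge U_i-u_0-r_i^{A\setminus J}>r_i^{[N]}-r_i^{A\setminus J}\ge r_i^J.$$

(b) Let $\emptyset\ne J\subseteq H\cup A$. If $J\subseteq A$, apply Lemma A.2. Otherwise $J\setminus A\subseteq H$ has a witness $i$ for $u$, and
$$(T_ku)_i\ge u_i+r_i^A\ge r_i^{J\setminus A}+r_i^A\ge r_i^J.\qquad ∎$$

### B. Tiling and translation on the torus

**Lemma B.1.** *Let $H\subseteq[N]$ and $B=(\operatorname{diag}(b)-W)_H$.*

(a) *If $b>r^H$ on $H$, then $\det B>0$, and $D_H(b)$ contains exactly one point of each coset of $B\mathbb Z^H$ in $\mathbb R^H$.*

(b) *If $b\ge r^H$ on $H$, then $\lambda(D_H(b))=\det B=\mathcal V_H(b)$.*

*Proof.* All vectors are restricted to $H$.

(a) The series in Eq. (2) shows that $B^{-1}\ge0$. It also shows that $\operatorname{diag}(b)-tW_H$ is invertible for $0\le t\le1$, so $\det B>0$.

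*Existence.* Since $B\mathbf 1>0$, every coset contains points $y<b$. On these points, the values of $\mathbf 1^TB^{-1}y$ differ by integers and are at most $\mathbf 1^TB^{-1}b$. Choose $y$ with the largest value. If a non-empty $J$ had no witness, then $y+B\delta(J)$ would still lie below $b$: its coordinates are $y_i-r_i^J+b_i$ on $J$ and $y_i-r_i^J$ elsewhere. Its value would be larger by $|J|$. Hence $y\in D_H(b)$.

*Uniqueness.* Suppose that $y$ and $y+Bn$ lie in $D_H(b)$, with $n\in\mathbb Z^H\setminus\{0\}$. Exchanging the two points if necessary, we have $q=\max_in_i\ge1$. Let $J=\{i:n_i=q\}$. Then $n\le(q-1)\mathbf 1+\delta(J)$, so for $i\in J$,
$$(Bn)_i\ge qb_i-(q-1)r_i^H-r_i^J\ge b_i-r_i^J.$$
Since $y+Bn<b$, we get $y_i<r_i^J$ for all $i\in J$. Thus $J$ has no witness for $y$, a contradiction.

(b) Suppose first that $b>r^H$. By (a), cutting the bounded set $B^{-1}D_H(b)$ along the integer grid and translating the pieces by integer vectors yields a partition of $[0,1)^H$. This set therefore has volume 1, and $\lambda(D_H(b))=\det B$.

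For $b\ge r^H$, apply this to $b+\varepsilon\mathbf 1$ and let $\varepsilon\downarrow0$. The regions decrease to a set that differs from $D_H(b)$ only within the hyperplanes $y_i=b_i$, and the determinant is continuous. ∎

**Proof of Theorem 1.** (a) Lemma B.1 with $H=[N]$ and $b=U$ gives the volume of $D$ and the bijectivity of $z$. The cutting in its proof shows that $z$ has a Borel inverse and takes $\lambda_D$ to Haar measure. Corollary A.3(b) gives $T_k(D)\subseteq D$, and multiplying $T_ku=u+u_0e_k-\Delta\delta(A)$ by $M$ gives Eq. (3). On $D$, the map $T_k$ is thus conjugate to a translation, so it is bijective and preserves $\lambda_D$.

(b) Let $u^{(n)}=T_{k_n}\cdots T_{k_1}u$, and let the vector $\mathcal N^n$ count the spikes of each unit during these $n$ steps. Lemma A.1 and $M\ge0$ give
$$\mathcal N^n=M\Big(u-u^{(n)}+u_0\sum_{t=1}^ne_{k_t}\Big)\ \ge\ u_0M\sum_{t=1}^ne_{k_t}-MU.$$
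The right side does not depend on $u$. Almost surely every unit of $L$ is driven infinitely often, and $M\delta(L)>0$, so the right side eventually becomes positive in every coordinate. By then every unit has fired, whatever the initial state. Repeated use of Corollary A.3(b), starting from $H=\emptyset$, shows that $u^{(n)}\in D$. The image of $C$ is all of $D$ by part (a). ∎

### C. Relative unique ergodicity

**Proof of Theorem 2(a).** For $m\in\mathbb Z^N$, put
$$\chi_m(u)=e^{2\pi\mathrm i\,m^TMu},\qquad f(k)=e^{2\pi\mathrm i\,u_0m^TMe_k}.$$
By Eq. (3), $\chi_m(T_ku)=f(k)\chi_m(u)$.

If $m$ is a resonance, then $f=1$ on $L$. So $\chi_m$ is invariant $\mathbb P$-almost everywhere, has modulus 1, and has mean 0. Hence $\mathbb P$ is not ergodic, and $(1+\operatorname{Re}\chi_m)\,\mathbb P$ is a second invariant probability measure with marginal $\mathbb B_p$.

Now assume that there is no resonance, and let $\mu$ be any invariant probability measure with marginal $\mathbb B_p$. The graph is $p$-reachable, since an unreachable unit $i$ would give the resonance $e_i$. By Theorem 1(b),
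$$\mu(\Sigma_N\times D)=\mu\big(T^{-n}(\Sigma_N\times D)\big)\longrightarrow1.$$
Using $z$, we may therefore regard $\mu$ as a measure on $\Sigma_N\times\mathbb T^N$.

Consider $\phi(\mathbf k,u)=g(\mathbf k)\chi_m(u)$, where $g$ depends only on $k_1,\dots,k_q$ for some $q$, and where $\mathbb E[g]=0$ if $m=0$. These functions have $\mathbb P$-integral zero. By the Stone–Weierstrass theorem, they span, together with the constants, a dense subspace of the continuous functions on $\Sigma_N\times\mathbb T^N$.

The state cancels from the product
$$\bar\phi\cdot(\phi\circ T^t)=\overline{g(\mathbf k)}\,f(k_1)\cdots f(k_t)\,g(\sigma^t\mathbf k).$$
Its $\mu$-integral $\gamma(t)$ is thus an expectation under $\mathbb B_p$. For $t\ge q$, independence gives
$$\gamma(t)=\mathbb E\big[\bar g\,f(k_1)\cdots f(k_q)\big]\;c^{\,t-q}\;\mathbb E[g],\qquad c=\sum_{\ell\in L}p_\ell f(\ell).$$
For $m=0$ this vanishes. For $m\neq0$ we have $|c|\le1$ and $c\ne1$, because $\operatorname{Re}f(\ell)<1$ for some $\ell\in L$. In both cases the partial sums of $\gamma$ are bounded. By invariance of $\mu$,
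$$\Big\|\frac1n\sum_{t=0}^{n-1}\phi\circ T^t\Big\|_{L^2(\mu)}^2=\frac1{n^2}\Big(n\gamma(0)+2\operatorname{Re}\sum_{s=1}^{n-1}\sum_{t=1}^{s}\gamma(t)\Big)=O(1/n).\tag{9}$$

Each of these averages has the same $\mu$-integral as $\phi$. Hence $\int\phi\,d\mu=0$, and $\mu=\mathbb P$ by density. By Eq. (9) and density, the time averages of every function in $L^2(\mathbb P)$ converge to its mean. Invariant functions are therefore constant, so $\mathbb P$ is ergodic. ∎

**Proof of Theorem 2(b).** An unreachable unit $i$ gives the resonance $e_i$. If $i$ has no incoming edge, then $e_i^TM=e_i^T/U_i$, so a multiple of $e_i$ is a resonance when $u_0/U_i$ is rational. This proves the last assertion.

Now assume both conditions, and let $m$ be a resonance of some $W\in\mathcal W(E)$. The smooth function $G_m=u_0m^TM\delta(L)$ on $\mathcal W(E)$ takes an integer value at $W$. Put $h^T=m^TM$. Since $\partial M/\partial w_{ij}=Me_ie_j^TM$, for each edge $j\to i$ we have
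$$\frac{\partial G_m}{\partial w_{ij}}=u_0\,h_i\,\big(M\delta(L)\big)_j.$$
The last factor is positive by reachability.

Suppose that the gradient vanishes at $W$. Then $h_i=0$ for every unit with an incoming edge. Hence $h^TW=0$ and $m^T=h^T\Delta=h^T\operatorname{diag}(U)$. Choose $i$ with $m_i\ne0$. Then $h_i\ne0$, so $i$ has no incoming edge, and reachability forces $i\in L$. The resonance condition now says that $u_0h_i=u_0m_i/U_i$ is an integer, contrary to the irrationality of $u_0/U_i$.

Every resonant $W$ thus lies in one of the countably many sets
$$\{G_m=n,\ \nabla G_m\ne0\},\qquad m\in\mathbb Z^N,\ n\in\mathbb Z.$$
By the implicit function theorem, each of them is a hypersurface or empty, and so has measure zero. ∎

*Remark (not used above).* The same test functions give the general criterion of [6, Theorem C.1]. Replace $\mathbb B_p$ by any ergodic measure $\nu$, and the translation $u_0Me_{k_1}$ by a measurable function $\alpha(\mathbf k)$. The averages in Eq. (9) are still $\chi_m$ times a function of $\mathbf k$. By the mean ergodic theorem they converge to an invariant function $R(\mathbf k)\chi_m$, so $R=e^{2\pi\mathrm i\,m^T\alpha}R\circ\sigma$. For $m=0$, ergodicity of $\nu$ gives $R=0$. If the equation has only the zero solution for every $m\ne0$, the proof ends as before. Otherwise $R\chi_m$ is a non-constant invariant function for some solution $R$.

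### D. Avalanche distributions

**Proof of Theorem 3.** If $u_k\ge U_k-u_0$, then by (1) unit $k$ is a witness of every set containing it. The states in $D$ from which $k$ starts an avalanche therefore form the set
$$[U_k-u_0,U_k)\times D_{[N]\setminus\{k\}}(U).$$
By Lemma B.1, its volume is $u_0\mathcal V_{[N]\setminus\{k\}}(U)>0$. Since $k_1$ and $u$ are independent, $u$ is uniformly distributed on this set under $\mathbb P_k$.

Let $u\in C$ with $u_k\ge U_k-u_0$, and put $y=u+u_0e_k-\Delta\delta(I)$. Then $y_k\ge r_k^I$, so $k$ is a witness, for $y$, of every subset of $I$ containing it. By Lemma A.2 and Corollary A.3(a), the state $u$ lies in $D$ and produces the assembly $I$ if and only if

- $y$ is allowed on $I\setminus\{k\}$, and
- $u<U-r^I$ on $I^c$, and $u$ is allowed on $I^c$.

On $I\setminus\{k\}$ we have $y=u-U+r^I$, so there the bound $u<U$ reads $y<r^I$. We have thus obtained the conditions (6). These conditions in turn imply $u\in C$, because allowed vectors are non-negative and $U>u_0+r^I$.

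Lemma B.1(b) applies to both regions in Eq. (6), since $r^I\ge r^{I\setminus\{k\}}$ and $U-r^I>r^{I^c}$. The product set therefore has volume
$$u_0\,\mathcal V_{I\setminus\{k\}}(r^I)\,\mathcal V_{I^c}(U-r^I).$$
Dividing by $u_0\mathcal V_{[N]\setminus\{k\}}(U)$ gives Eq. (4).

For Eq. (5), put $I_j=a_1\cup\dots\cup a_j$ and $I_0=\emptyset$. By Eq. (7) and Corollary A.3(a), the states in $D$ that produce $a$ are described by the first and third conditions in Eq. (6), together with
$$U_i-r_i^{I_{j-1}}\le u_i<U_i-r_i^{I_{j-2}}\qquad(i\in a_j,\ 2\le j\le d).$$
Each of these intervals lies in $[0,U_i)$ and has length $r_i^{a_{j-1}}$. Multiplying the volumes and dividing as before gives Eq. (5). ∎

### E. List of notation

| Symbol | Meaning |
|---|---|
| $U,\ W,\ u_0$ | thresholds, weights, pulse size |
| $p,\ L,\ \mathbb B_p$ | input probabilities, driven units, law of the drive |
| $\delta(I),\ r^I$ | indicator vector of $I$, input $W\delta(I)$ delivered by $I$ |
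| $\Delta,\ M$ | $\operatorname{diag}(U)-W$ and its inverse |
| $C,\ D$ | phase space, inhabited region |
| $D_H(b),\ \mathcal V_H(b)$ | allowed vectors on $H$ below $b$, associated determinant |
| $\mathbf a,\ \mathcal U$ | avalanche, assembly |
| $\mathbb P,\ \mathbb P_k$ | $\mathbb B_p\times\lambda_D$, and the same conditioned on an avalanche started by $k$ |

## References

[1] D. O. Hebb, *The Organization of Behavior* (Wiley, New York, 1949).

[2] J. M. Beggs and D. Plenz, Neuronal avalanches in neocortical circuits, J. Neurosci. **23**, 11167 (2003).

[3] C. W. Eurich, J. M. Herrmann and U. A. Ernst, Finite-size effects of avalanche dynamics, Phys. Rev. E **66**, 066137 (2002).

[4] A. Levina and J. M. Herrmann, The Abelian distribution, arXiv:1704.08496.

[5] M. Denker and A. Rodrigues, Ergodicity of avalanche transformations, Dyn. Syst. **29**, 517 (2014).

[6] M. Schünemann, U. Ernst and M. Kesseböhmer, A rigorous stochastic theory for spike pattern formation in recurrent neural networks with arbitrary connection topologies, arXiv:2202.02520 (2022).

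[7] D. Dhar, Self-organized critical state of sandpile automaton models, Phys. Rev. Lett. **64**, 1613 (1990).

[8] A. Gabrielov, Abelian avalanches and Tutte polynomials, Physica A **195**, 253 (1993).

[9] E. R. Speer, Asymmetric abelian sandpile models, J. Stat. Phys. **71**, 61 (1993).

[10] E. V. Ivashkevich, D. V. Ktitarev and V. B. Priezzhev, Waves of topplings in an Abelian sandpile, Physica A **209**, 347 (1994).

[11] M. Baker and F. Shokrieh, Chip-firing games, potential theory on graphs, and spanning trees, J. Combin. Theory Ser. A **120**, 164 (2013).

[12] J. Guzmán and C. Klivans, Chip-firing and energy minimization on M-matrices, arXiv:1403.1635.

[13] A. A. Járai, F. Redig and E. Saada, Approaching criticality via the zero dissipation limit in the abelian avalanche model, arXiv:0906.3128.

[14] W. Kager, H. Liu and R. Meester, Existence and uniqueness of the stationary measure in the continuous Abelian sandpile, arXiv:0911.3782.

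[15] H. Furstenberg, Strict ergodicity and transformation of the torus, Amer. J. Math. **83**, 573 (1961).

[16] S. Chaiken and D. J. Kleitman, Matrix tree theorems, J. Combin. Theory Ser. A **24**, 377 (1978).
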